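# Sampling Only Where Reward and Safety Conflict: Instance-Optimal Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning (RL) seeks a high-reward policy that respects cost constraints. For the ESPO algorithm, Gu et al. bound the reward gap and constraint violation by $\widetilde O(\sqrt{SA/((1-\gamma)^3T)})$ after $T$ iterations, each of which runs a long policy evaluation. We give an algorithm that attains this bound with $T$ replaced by the *total number of samples*, and with $SA$ replaced by a *conflict dimension*, for any fixed number of constraints. The conflict dimension is always less than $SA$. On almost every instance, it converges to the number of binding constraints as the accuracy increases. The algorithm returns one stationary policy and needs no Slater condition. For almost every instance, we also determine the exact leading constant in the sample complexity of learning a stationary policy, at every confidence level. This constant has an upper bound independent of the numbers of states and actions.

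## 1 Introduction

In safety-critical applications, a policy must meet cost limits, and the data needed to certify this are expensive. Gu et al. [1] proposed letting the conflict between reward and safety determine the sample size. Consider a tabular problem with $S$ states, $A$ actions, one constraint and horizon $H=1/(1-\gamma)$. Their main result [1, Theorem 4.1] reaches accuracy $\varepsilon$ with $\widetilde O(SAH^3/\varepsilon^2)$ iterations of $\widetilde O(H^6/\varepsilon^2)$ evaluation steps each. Model-based methods need only $\widetilde O(SAH^3/\varepsilon^2)$ samples in total, which is optimal in the worst case [6, 8]. Both guarantees leave two sources of waste:

- They charge $\varepsilon^{-2}$ for every action, including actions that are poor under every plausible trade-off between reward and cost.
- They charge $\varepsilon^{-2}$ for every state, including states where the right action is already known.

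This raises the question: **Can the cost of safe RL be governed by the amount of conflict instead of the size of the problem, and what is the least possible cost?**

Our method discards implausible trade-offs, discards the actions that no remaining trade-off favors, and simulates straight through states that have one action left. We make three contributions.

- We prove a finite-sample bound for every feasible instance, in which a conflict dimension $\bar\kappa(\varepsilon)<SA$ replaces $SA$ (Theorem 4.1).
- We show that the conflict dimension tends to the number of binding constraints on almost every instance, and that linear dependence on it is necessary (Proposition 4.2).
- We find the exact asymptotic sample complexity of almost every instance, including when no violation is allowed (Theorem 4.3).

The table compares the bounds for $m$ constraints.

| Result | Samples | Output |
|---|---|---|
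| ESPO [1], $m=1$ | $\widetilde O(SAH^9/\varepsilon^4)$ | random iterate |
| [6] for $m=1$, [7] for general $m$ | $\widetilde O(mSAH^3/\varepsilon^2)$ | mixture |
| Theorem 4.1, every feasible instance | $\widetilde O(m\bar\kappa(\varepsilon)H^3/\varepsilon^2)$ | stationary policy |
| Theorem 4.3, almost every instance | $(C^\star+o(1))/\varepsilon^2$, with optimal $C^\star\le 2H^3\log(2m/\delta)$ | stationary policy |

## 2 Related Works

Policy optimization for constrained problems divides into primal and primal-dual methods. The primal methods CRPO [2] and ESPO [1] converge at rate $T^{-1/2}$. Primal-dual methods reach $\widetilde O(1/\varepsilon)$ iterations [3, 4], with $\widetilde O(\varepsilon^{-3})$ samples in [3]. Recent work gives last-iterate guarantees [5]. With a generative model, Vaswani et al. [6] obtain the minimax rate $\widetilde O(SAH^3/\varepsilon^2)$. For zero violation with Slater margin $\zeta$, they obtain $\widetilde O(SAH^5/(\zeta\varepsilon)^2)$. Buckley et al. [7] extend these results to several constraints. Both sample all state-action pairs equally.

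Two instance-dependent results are closest to ours. Jiang and Ye [9] identify an optimal basis of the linear program and then re-solve on it, as our Algorithm 2 also does. Their $\widetilde O(1/\varepsilon)$ bound controls errors *averaged over the training data*, where errors of opposite sign can cancel. Here, as in [1], the guarantee must hold with high probability over the data. Zhu et al. [10] prove central limit theorems for estimated optimal values, including a constrained case, and use asymptotic variances to guide exploration. Theorem 4.3 concerns the learned policy and proves optimality among all adaptive sampling rules.

For unconstrained MDPs, the gap-dependent bound of [11] has an $\varepsilon^{-2}$ term for the optimal action of each state. The idea of using Monte Carlo simulation through states whose action is settled is due to Xu, Ma and Du [12], in episodic regret minimization.

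Our proofs use the absorbing-state argument of [13]. That plug-in planning is minimax optimal at all accuracies without perturbation was shown in [14]. We also use the Gale–Nikaido–Debreu fixed-point argument, Stein's two-stage sampling, Neyman allocation and Le Cam's local asymptotic method (for the last, see [17]).

## 3 Problem Formulation

A constrained MDP [15] has finite state and action sets $\mathcal S,\mathcal A$ of sizes $S$ and $A\ge2$, a kernel $P$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho$. The reward $r$ and costs $c_1,\dots,c_m$ take values in $[0,1]$, and the limits are $b_i\in[0,H]$. A *policy* is always stationary and possibly randomized. With $V_f^\pi$ the expected discounted sum of $f$, the problem is
$$\max_\pi V_r^\pi(\rho)\quad\text{s.t.}\quad V_{c_i}^\pi(\rho)\le b_i,\quad i=1,\dots,m.$$
We assume feasibility and write $\pi^\star$ for a solution.

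Only $P$ is unknown. One *sample* is a draw from $P_z=P(\cdot\mid z)$ at a pair $z=(s,a)$ chosen by the learner, and $N$ is the total number of samples. A policy is *$(\varepsilon_1,\varepsilon_2)$-accurate* if
$$V_r^{\pi^\star}(\rho)-V_r^\pi(\rho)\le\varepsilon_1,\qquad V_{c_i}^\pi(\rho)-b_i\le\varepsilon_2\quad\text{for all }i.$$

**Regular instances.** In terms of occupancies $d^\pi(z)=\sum_t\gamma^t\Pr((s_t,a_t)=z)$, the problem is the linear program
$$\max_{d,y\ge0}\ r\cdot d\quad\text{s.t.}\quad \sum_a d(s,a)-\gamma\sum_zP_z(s)d(z)=\rho(s),\qquad c_i\cdot d+y_i=b_i. \tag{1}$$
An instance is *regular* if (1) has a basis with positive basic variables and strictly negative nonbasic reduced costs. Let $B$ be the set of basic pairs and $I$ the set of binding constraints, so that $|B|=S+|I|$. Write the reduced costs as $-\omega(z)$ for $z\notin B$ and $-\nu_i$ for $i\in I$. The $\nu_i$ are the Lagrange multipliers. Theorem 4.1 does not assume regularity.

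## 4 Algorithm Design and Analysis

### 4.1 Optimization Modes and Conflict

Set $u_0=r$ and $u_i=1-c_i$. Define the normalized values $J_i(\pi)=V^\pi_{u_i}(\rho)/H$ and the targets $\ell_i=1-b_i/H$ for $i\ge1$. Let
$$\mathrm{opt}(\alpha)=\max\{J_0(\pi):J_i(\pi)\ge\ell_i-\alpha\ \text{ for all }i\ge1\},\qquad \ell_0=\mathrm{opt}(0).$$

A *mode* is a point $\lambda$ of the probability simplex $\Lambda\subset\mathbb R^{m+1}$. For $m=1$, the two endpoints and the interior correspond to the reward-only, cost-only and joint updates of [1]. Let $v_\lambda,q_\lambda$ be the optimal value functions for the reward $u_\lambda=\sum_i\lambda_iu_i$, divided by $H$. Put
$$\Delta_\lambda(s,a)=v_\lambda(s)-q_\lambda(s,a),\qquad g(\lambda)=\max_\pi\lambda\cdot J(\pi).$$
The modes that approximately certify optimality are
$$\Lambda(\alpha)=\Big\{\lambda\in\Lambda:\ g(\lambda)\le\lambda_0\,\mathrm{opt}(\alpha)+\sum_{i\ge1}\lambda_i\ell_i+\alpha\Big\}.$$
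This set is nonempty (Appendix A.1). We count the actions, beyond one per state, that are nearly best for such a mode:
$$\kappa(\alpha)=\sum_s\Big(\big|\{a:\Delta_\lambda(s,a)\le\alpha\text{ for some }\lambda\in\Lambda(\alpha)\}\big|-1\Big).$$
The **conflict dimension** at accuracy $\varepsilon$ is
$$\bar\kappa(\varepsilon)=\sup_{x\ge\varepsilon}\,(\varepsilon/x)^2\,\kappa(x/H)\ \le\ S(A-1).$$
The algorithm does not need to know it.

### 4.2 Sample Size Manipulation

View discounting as stopping. After a pair $z$ is played, the process stops with probability $1/H$ and pays the vector $u(z)$. Otherwise it moves according to $P_z$. Then $J(\pi)$ is the expected payoff.

Given sets $\mathcal A_j(s)$ of surviving actions, let $D$ be the set of *decision states*, where at least two actions survive. Let $Z$ be the set of surviving pairs at these states. If $k_j=\sum_s(|\mathcal A_j(s)|-1)$, then $|Z|\le2k_j$.

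An *excursion* from $z$ plays $z$ and then the only available actions, until the process stops or reaches $D$. Its outcome lies in $D\sqcup\mathcal T$, where $\mathcal T=\mathcal S\times\mathcal A$ records the pair at which it stopped. Let $K_z$ be the law of the outcome, and let $p_z=K_z(\mathcal T)\ge1/H$. The *compressed model* $(K_z)_{z\in Z}$ gives every surviving policy its true values on $D$.

An *empirical model of size $n$* is built as follows. From each $z\in Z$, run excursions until $n$ of them have stopped, and take the empirical law of all the outcomes. Short excursions are thus repeated often and long ones rarely. Each pair costs $nH$ steps in expectation.

A *root excursion* draws $s\sim\rho$. It returns $s$ if $s\in D$, and otherwise runs an excursion from the only pair at $s$.

### 4.3 Conflict-Adaptive Safe Policy Optimization (CASPO)

Phase $j=0,1,\dots$ uses
$$\alpha=2^{-j},\qquad\theta=\alpha/20,\qquad\eta=H\log A/\theta,\qquad\delta_j=2^{-j-1}\delta.$$
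Cut $\Lambda$ into *cells* by the grid of half-open cubes of side $\alpha/((m+1)H\eta)$. The side shrinks by a factor of four per phase, so these partitions are nested. Let $G$ contain one representative of each cell, and set
$$L=\log\frac{200\,SA(m+1)|G|H}{\alpha\delta_j},\qquad n=\lceil L/\theta^2\rceil.$$

**Algorithm 1 (CASPO).** Start with $\Lambda_0=\Lambda$ and $\mathcal A_0(s)=\mathcal A$. In phase $j$:

1. If $k_j=0$, return the only surviving policy. Otherwise build independent empirical models $\widehat K,\widetilde K$ of size $n$, and run $n$ root excursions.
2. For each $\lambda\in G$, compute the optimal action values $\widehat q_\lambda$ in $\widehat K$ for the payoff $u_\lambda$. Let $\pi_\lambda(a\mid s)\propto\exp(\eta\widehat q_\lambda(s,a))$ on $\mathcal A_j(s)$. Let $\widetilde J(\lambda)$ be the value vector of $\pi_\lambda$ in $\widetilde K$, averaged over the root outcomes.
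3. Choose $\hat\lambda\in G$ to maximize $\widetilde J_0$ subject to $\widetilde J_i\ge\ell_i-5\alpha$ for all $i\ge1$. Put $o=\widetilde J_0(\hat\lambda)$. If $6\alpha\le\varepsilon/H$, return $\pi_{\hat\lambda}$.
4. Form $\Lambda_{j+1}$ by keeping the cells in $\Lambda_j$ whose representative satisfies $\lambda\cdot\widetilde J(\lambda)\le\lambda_0o+\sum_{i\ge1}\lambda_i\ell_i+7\alpha$.
5. At each $s\in D$, keep $a\in\mathcal A_j(s)$ if $\max_{a'}\widehat q_\lambda(s,a')-\widehat q_\lambda(s,a)\le3\alpha$ for some kept representative $\lambda$. Leave the other action sets unchanged.

If step 3 or 4 has no candidate, return any policy.

To reach the exact constant we add a refinement, which aims at $(\varepsilon,\beta\varepsilon)$-accuracy for a fixed $\beta\ge0$. If $\beta>0$, call every feasible instance *admissible*. If $\beta=0$, call an instance admissible if some policy has $V_{c_i}^\pi(\rho)<b_i-\zeta$ for all $i$, where $\zeta>0$ is known.

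For a regular instance, let $d^\star=d^{\pi^\star}$ and $V_I^\pi=(V^\pi_{c_i})_{i\in I}$. For $z\in B$ and $t\in(0,\infty)^B$, define
$$\Sigma_z=\gamma^2d^\star(z)^2\,\mathrm{Cov}_{s'\sim P_z}\big(V_I^{\pi^\star}(s')\big),\qquad \Gamma_t\sim\mathcal N\Big(0,\sum_{z\in B}\Sigma_z/t_z\Big),$$
$$W=\{x\in\mathbb R^I:\ x_i\le\beta\text{ for all }i,\ \ \nu\cdot x\ge-1\}.$$
The simplex $W$ is the window in which the excess costs, in units of $\varepsilon$, must land.

The *fallback* is Algorithm 1 with failure probability $\delta/2$. For $\beta>0$ it uses accuracy $\min(1,\beta)\varepsilon$. For $\beta=0$ it uses accuracy $\varepsilon'=\varepsilon\zeta/(2H)$ and limits $b_i-\varepsilon'$.

**Algorithm 2 (refined CASPO).** Let $\varepsilon_0\le(SA)^{-2}$ be a sufficiently small constant depending only on $S,A,m,\gamma,\beta,\delta$. If $\varepsilon>\varepsilon_0$, run the fallback. Otherwise put $\tau=1/\log(1/\varepsilon)$.

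1. Estimate $\widehat P$ from $\lceil\varepsilon^{-3/2}\rceil$ samples per pair. Look for a basis of (1) under $\widehat P$ with basic variables at least $\tau$, nonbasic reduced costs at most $-\tau$, and inverse basis matrix of norm at most $1/\tau$. If there is none, run the fallback. Hats denote the quantities of this empirical instance, with optimal policy $\widehat\pi$. If $I=\emptyset$, return $\widehat\pi$.
2. Let $\widehat W=\{x:x_i\le\beta-\tau\text{ for all }i,\ \widehat\nu\cdot x\ge-1+\tau\}$. Minimize $\sum_zt_z$, to within $\tau$, over $(x,t)$ satisfying
$$t_z\ge\tau,\qquad\textstyle\sum_zt_z\le1/\tau,\qquad\|x\|\le1/\tau,\qquad\Pr(x+\widehat\Gamma_t\in\widehat W)\ge1-\delta+\tau.$$
If there is no such pair, run the fallback.
3. For $z\in B$, estimate $\widetilde P_z$ from $\lceil t_z/\varepsilon^2\rceil$ new samples. Put $\xi=\gamma\sum_{z\in B}\widehat d(z)(\widetilde P_z-\widehat P_z)\widehat V_I$.
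4. Solve the basis equations under $\widehat P$ with $b_I$ replaced by $b_I+\varepsilon x-\xi$. Return the policy of the resulting occupancy, or any policy if it is not positive on $B$.

### 4.4 Theoretical Analysis of CASPO

**I: Convergence on every instance.** The following theorem is proved in Appendix A.3.

**Theorem 4.1.** *Consider any feasible instance, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $(\varepsilon,\varepsilon)$-accurate stationary policy after at most $\log_2(24H/\varepsilon)$ phases, using*
$$N=O\left(\frac{\bar\kappa(\varepsilon)}{(1-\gamma)^3\varepsilon^2}\Big(m\log\frac{mSAH^2}{\varepsilon}+\log\frac1\delta\Big)\log\frac{2H}{\varepsilon}\right)$$
*samples. The implied constant is absolute.*

For one constraint, this is the rate $\widetilde O(\sqrt{\bar\kappa/((1-\gamma)^3N)})$. Up to logarithms, it is never worse than the minimax rate.

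The statement of [1, Theorem 4.1] compares the cost with $V_c^{\pi^\star}(\rho)$, while its proof compares the cost with $b$. A change to our last phase also gives the former comparison for $m=1$, as shown at the end of Appendix A.3.

**II: The size of the conflict dimension.** The next result is proved in Appendix A.4.

**Proposition 4.2.**

*(a) For every feasible instance there is $x_0>0$ such that $\kappa(0)\le\bar\kappa(\varepsilon)\le\max\{\kappa(0),SA\varepsilon^2/x_0^2\}$ for all $\varepsilon>0$.*

*(b) A regular instance has $\kappa(0)=|I|\le m$. For all $P,c,\gamma$ and Lebesgue-almost every $(\rho,r,b)$, the instance is either infeasible or regular.*

*(c) Let $k\ge1$, $\gamma\ge1/2$ and $\delta<1/4$. There is an instance with $\kappa(0)=k$ and the following property. For $\varepsilon\le H/80$, any learner that is $(\varepsilon,\varepsilon)$-accurate with probability at least $1-\delta$ on all feasible instances has $\mathbb EN=\Omega(kH^3\varepsilon^{-2}\log\frac1{4\delta})$ on it.*

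So on almost every feasible one-constraint instance, $N=\widetilde O(H^3/\varepsilon^2+SAH^3/x_0^2)$. The factor $SA$ no longer multiplies a power of $1/\varepsilon$.

**III: The exact sample complexity.** Fix $\beta\ge0$ and $\delta\in(0,1)$. A learner is *valid* if, for every $\varepsilon\in(0,H]$ and every admissible instance, it returns an $(\varepsilon,\beta\varepsilon)$-accurate stationary policy with probability at least $1-\delta$. For a regular instance, define
$$\Psi(C)=\sup_{x,\ \sum_zt_z\le C}\Pr(x+\Gamma_t\in W),\qquad C^\star=\inf\{C>0:\Psi(C)\ge1-\delta\},$$
with $C^\star=0$ if $I=\emptyset$. The following theorem is proved in Appendix A.5.

**Theorem 4.3.** *Algorithm 2 is valid. On every regular admissible instance, the following hold.*

*(a) For each $C>C^\star$, Algorithm 2 satisfies $\Pr(N\le C/\varepsilon^2)\to1$ as $\varepsilon\to0$.*

*(b) If a valid learner satisfies $\Pr(N\le C/\varepsilon^2)\to1$ as $\varepsilon\to0$, then $C\ge C^\star$.*

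*(c) Suppose $I\ne\emptyset$ and let $w=\beta+1/\|\nu\|_1$. Then $C^\star\le2H^3w^{-2}\log(2|I|/\delta)$. If exactly one cost $c$ binds, then*
$$C^\star=\left(\frac{2\nu\,\Phi^{-1}(1-\delta/2)}{1+\beta\nu}\ \gamma\sum_{z}d^\star(z)\sqrt{\mathrm{Var}_{P_z}\big(V_c^{\pi^\star}\big)}\right)^2,$$
*where $\Phi$ is the standard normal distribution function.*

The multiplier $\nu$ is the reward lost per unit of added safety. The formula therefore quantifies the principle of [1] that conflict should determine the sample size. For zero violation, the optimal number of samples is proportional to $\nu^2$.

Steps 1–4 of Algorithm 2 use $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples apart from the fallback. For $\beta=1$ and fixed $m$, this one algorithm is thus minimax optimal up to logarithms and has the optimal constant on every regular instance.

## 5 Conclusion

We replaced the size of the state-action space in the guarantee of [1] by a conflict dimension, replaced iterations by samples, and found the optimal constant on almost every instance.

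The results concern new model-based algorithms with a generative model, not the ESPO update itself. The grid in Algorithm 1 has polynomial size only for fixed $m$. Theorem 4.3 is asymptotic, with an onset that depends on the instance, and its lower bound covers stationary outputs only. We report no experiments.

# Appendix

## A Proof of the Theoretical Analysis

### A.1 Preliminaries

**Continuity in the mode.** For $x\in[0,1]^{m+1}$ we have $|(\lambda-\lambda')\cdot x|\le\frac12\|\lambda-\lambda'\|_1$. Hence $v_\lambda$, $q_\lambda$, $\widehat q_\lambda$ and $g$ are $\frac12$-Lipschitz in $\lambda$, while $\Delta_\lambda$ and $g(\lambda)-\lambda\cdot\ell$ are 1-Lipschitz. Every cell has $\ell_1$-diameter at most $\alpha/(H\eta)\le\alpha$.

**An exact mode.** The set of vectors $J(\pi)$ is convex and compact, being a linear image of the occupancy polytope. Also $\max_\pi\min_{i\ge0}(J_i(\pi)-\ell_i)=0$. The minimax theorem gives $\lambda^\star$ with $g(\lambda^\star)=\lambda^\star\cdot\ell$, so $\lambda^\star\in\Lambda(0)$. By the performance difference identity,
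$$\sum_zd^{\pi^\star}(z)\Delta_{\lambda^\star}(z)=g(\lambda^\star)-\lambda^\star\cdot J(\pi^\star)\le0.$$
After changing $\pi^\star$ at states it never visits, we may assume that it uses only actions with $\Delta_{\lambda^\star}=0$.

**Two identities.** For kernels $P,P'$, subtracting the Bellman equations gives
$$V_f^{\pi,P}(\rho)-V_f^{\pi,P'}(\rho)=\gamma\sum_zd^{\pi,P}(z)(P_z-P_z')V_f^{\pi,P'}. \tag{2}$$
On a regular instance, the definition of reduced costs gives, for every policy, feasible or not,
$$V_r^{\pi^\star}(\rho)-V_r^\pi(\rho)=\sum_{i\in I}\nu_i\big(b_i-V^\pi_{c_i}(\rho)\big)+\sum_{z\notin B}\omega(z)d^\pi(z). \tag{3}$$

On a regular instance, every state also has a pair in $B$. Otherwise its flow equation would force $P_z(s)=0$ for all $z\in B$, and the basis matrix would have a zero row.

### A.2 Key Lemmas

Fix a phase with $k_j\ge1$ and condition on the earlier phases. Let $v_\lambda^j,q_\lambda^j,g^j$ be the true optimal values when only surviving actions are allowed. Define $\pi_\lambda$ by the formula in step 2 for *all* $\lambda\in\Lambda$. Both lemmas below are proved in Appendix A.6.

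The first lemma turns one-step errors into value errors without a horizon factor.

**Lemma A.1.** *Let $f:D\sqcup\mathcal T\to[0,1]$, and let a kernel $K'$ satisfy*
$$|(K_z'-K_z)f|\le\theta\big(\mathrm{Var}_{K_z}f+3p_z\big)\quad\text{for all }z\in Z. \tag{4}$$
*For a surviving policy $\pi$, let $v^\pi(s)$ be the true expected value of $f$ at the terminal outcome, starting from $s$.*

*(a) If $f(s)\le\sum_a\pi(a\mid s)K'_{s,a}f+\theta/H$ on $D$, then $f\le v^\pi+10\theta$ on $D$.*

*(b) If $f(s)\ge\sum_a\pi(a\mid s)K'_{s,a}f$ on $D$, then $f\ge v^\pi-10\theta$ on $D$.*

The second lemma describes one phase.

**Lemma A.2.** *With probability at least $1-\delta_j$, the phase uses at most $15k_jHn$ samples, and every $\lambda\in G$ satisfies*
$$\max_{z\in Z}|\widehat q_\lambda(z)-q^j_\lambda(z)|\le\alpha,\qquad \lambda\cdot J(\pi_\lambda)\ge g^j(\lambda)-\alpha,\qquad\|\widetilde J(\lambda)-J(\pi_\lambda)\|_\infty\le\alpha.$$
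*Moreover, $\lambda\mapsto J(\pi_\lambda)$ is continuous on $\Lambda$, and each coordinate varies by at most $\alpha$ on each cell.*

### A.3 Proof of Theorem 4.1

Since $\sum_j\delta_j\le\delta$, we may assume that the conclusions of Lemma A.2 hold in every phase. We prove by induction that:

1. $\lambda^\star\in\Lambda_j$;
2. if $\lambda\in\Lambda_j$ and $\Delta_\lambda(s,a)=0$, then $a\in\mathcal A_j(s)$;
3. $k_j\le\kappa(20\cdot2^{-j})$.

All three hold for $j=0$. Suppose they hold for $j$. Then $\pi^\star$ survives. For $\lambda\in\Lambda_j$, we have $g^j(\lambda)=g(\lambda)$ and $q^j_\lambda=q_\lambda$ on surviving pairs. If $k_j=0$, the algorithm returns $\pi^\star$. Assume from now on that $k_j\ge1$.

**One candidate meets all targets.** Let $F(\lambda)=J(\pi_\lambda)-J(\pi^\star)$. Since $\pi^\star$ survives, $\lambda\cdot F(\lambda)\ge-\alpha$ on $G$. Moving within a cell changes $F$ by at most $\alpha$ in the sup norm and $\lambda$ by at most $\alpha$ in $\ell_1$. Hence $\lambda\cdot F(\lambda)\ge-3\alpha$ on all of $\Lambda$.

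By Brouwer's theorem, the map $\lambda\mapsto\mathrm{Proj}_\Lambda(\lambda-F(\lambda))$ has a fixed point $\lambda'$. The optimality condition for the projection reads $(\lambda-\lambda')\cdot F(\lambda')\ge0$ for all $\lambda\in\Lambda$. Taking $\lambda$ to be each vertex gives $F_i(\lambda')\ge-3\alpha$ for all $i$. The representative $\lambda^\circ$ of the cell of $\lambda'$ therefore satisfies
$$\widetilde J_i(\lambda^\circ)\ge J_i(\pi^\star)-5\alpha\ge\ell_i-5\alpha,\qquad i=0,\dots,m. \tag{5}$$
So step 3 has a candidate, and
$$J_i(\pi_{\hat\lambda})\ge\ell_i-6\alpha\ \ (i=0,\dots,m),\qquad\ell_0-5\alpha\le o\le\mathrm{opt}(6\alpha)+\alpha. \tag{6}$$
In the last phase $6\alpha\le\varepsilon/H$, so the output is $(\varepsilon,\varepsilon)$-accurate.

**Elimination of modes.** The representative $\lambda$ of the cell of $\lambda^\star$ satisfies
$$\lambda\cdot\widetilde J(\lambda)\le g(\lambda)+\alpha\le\lambda\cdot\ell+2\alpha\le\lambda_0o+\sum_{i\ge1}\lambda_i\ell_i+7\alpha.$$
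This proves claim 1 for $j+1$. Conversely, by (6), every kept representative satisfies
$$g(\lambda)\le\lambda\cdot\widetilde J(\lambda)+2\alpha\le\lambda_0\,\mathrm{opt}(6\alpha)+\sum_{i\ge1}\lambda_i\ell_i+10\alpha.$$
It therefore belongs to $\Lambda(10\alpha)$.

**Elimination of actions.** An action that is optimal for some mode in a kept cell has gap at most $\alpha$ at that cell's representative. Its estimated gap is at most $3\alpha$, which proves claim 2. Conversely, an action kept at a decision state has true gap at most $5\alpha$ for some mode in $\Lambda(10\alpha)$. Hence $k_{j+1}\le\kappa(10\alpha)$, which is claim 3.

**Sample count.** Every executed phase has $\alpha>\varepsilon/(12H)$, which bounds the number of phases. Taking $x=20\alpha H\ge\varepsilon$ in the definition of $\bar\kappa$ gives
$$k_j/\alpha^2\le400\,\bar\kappa(\varepsilon)H^2/\varepsilon^2.$$
A phase thus costs $O(\bar\kappa(\varepsilon)H^3L/\varepsilon^2)$ samples. Since $|G|\le(1+(m+1)H\eta/\alpha)^{m+1}$, we have $L=O(m\log(mSAH^2/\varepsilon)+\log(1/\delta))$. Summing over the phases completes the proof. ∎

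**Comparison with the cost of $\pi^\star$.** Let $m=1$. In the last phase, return instead the candidate with the largest $\widetilde J_1$ among those with $\widetilde J_0\ge o-6\alpha$.

If $\pi^\star$ makes the constraint tight, then $\hat\lambda$ is eligible and $\widetilde J_1(\hat\lambda)\ge J_1(\pi^\star)-5\alpha$. Otherwise, by convexity, $\pi^\star$ is optimal without the constraint. Then $o\le\ell_0+\alpha$, so by (5) the candidate $\lambda^\circ$ is eligible and obeys the same bound. In both cases the output has reward gap at most $2\varepsilon$ and cost at most $V_c^{\pi^\star}(\rho)+\varepsilon$.

### A.4 Proof of Proposition 4.2

**(a)** The function $\kappa$ is nondecreasing. By compactness, $\mathrm{opt}(\alpha)\to\mathrm{opt}(0)$ as $\alpha\downarrow0$. Suppose $(s,a)$ has $\Delta_\lambda(s,a)\le\alpha$ for some $\lambda\in\Lambda(\alpha)$, for arbitrarily small $\alpha$. A limit point of these modes lies in $\Lambda(0)$ and gives $(s,a)$ zero gap. There are finitely many pairs, so $\kappa(x/H)=\kappa(0)$ for all $x$ below some $x_0>0$. Split the supremum defining $\bar\kappa$ at $x_0$.

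**(b)** A regular basis stays feasible when $b$ is lowered slightly, so some policy is strictly feasible. Hence every $\lambda\in\Lambda(0)$ has $\lambda_0>0$. Put $\nu'_i=\lambda_i/\lambda_0$, and let $V'$ be the optimal value function for the reward $r-\sum_i\nu_i'c_i$. The inequality $g(\lambda)\le\lambda\cdot\ell$ says that $(V',\nu')$ is dual optimal for (1). The dual optimum is unique because the basic variables are positive. So $\Delta_\lambda$ vanishes exactly on $B$, and $\kappa(0)=|B|-S=|I|$.

For genericity, note that the constraint matrix of (1) has full row rank and does not depend on $(\rho,r,b)$. Fix a basis.

- Each basic variable is a nonzero linear form in $(\rho,b)$. It does not vanish identically on the affine set $\sum_s\rho(s)=1$.
- The reduced cost of a nonbasic pair $z$ is a linear form in $r$ with coefficient one on $r(z)$.
- The reduced cost of a nonbasic slack is also a nonzero linear form in $r$, because its column is not a combination of the other slack columns.

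There are finitely many bases, so outside a null set none of these quantities vanishes. Any optimal basis is then regular.

**(c)** We adapt the construction of [8]. Take $k+1$ actions, zero cost and $b=H$. At the initial state, action $a$ has reward zero and leads to a state $s_a$. From $s_a$, every action stays at $s_a$ with probability $\gamma$ and otherwise enters an absorbing sink. Away from the initial state, the reward is $\frac12\mathbf 1\{s\ne\text{sink}\}+\frac12\mathbf 1\{a=1\}$. Then $\Lambda(0)=\{(1,0)\}$ and $\kappa(0)=k$.

Let $E_a$ be the event that the output gives action $a$ probability greater than $1/2$ at the initial state. These events are disjoint, so at least $k$ of them have probability at most $1/2$.

For such an $a$, raise the staying probability at $s_a$ by $t=40\varepsilon/H^2\le1/(2H)$. The value of action $a$ grows by at least
$$\frac{\gamma^2t}{2(1-\gamma^2)^2}\ge\frac{H^2t}{18}>2\varepsilon.$$
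So $E_a$ has probability at least $1-\delta$ in the new instance. Each sample at $s_a$ contributes KL divergence at most $4Ht^2$. Let $N_a$ count these samples. The chain rule and data processing for KL divergence [16, Lemma 1] give
$$4Ht^2\,\mathbb EN_a\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\log\tfrac1{4\delta}.$$
Sum over the $k$ actions. ∎

### A.5 Proof of Theorem 4.3

For $a>1$, let $W_a$ be the dilation of $W$ by the factor $a$ about a fixed interior point. Then $W\subset\operatorname{int}W_a$. Since $\Gamma_t/a$ has the law of $\Gamma_{a^2t}$,
$$\Pr(x+\Gamma_t\in W_a)\le\Psi\Big(a^2\sum_zt_z\Big). \tag{7}$$

**Validity.** By Theorem 4.1, the fallback errs with probability at most $\delta/2$. For $\beta=0$, this uses the fact that tightening the limits loses at most $H\varepsilon'/\zeta=\varepsilon/2$ in reward. To see this, mix the occupancy of $\pi^\star$ with that of the strictly feasible policy, giving the latter weight $\varepsilon'/\zeta$.

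Let $O^*(\cdot)$ hide a constant and a power of $\log(1/\varepsilon)$, both depending only on $S,A,m,\gamma,\beta$. All estimates in this part are therefore uniform over instances, and hold once $\varepsilon_0$ is small enough.

By Hoeffding's inequality, the pilot satisfies $\max_z\|\widehat P_z-P_z\|_1=O^*(\varepsilon^{3/4})$ with probability at least $1-\varepsilon$. Condition on such a pilot, and suppose the fallback is not called. The margins in step 1 imply that the same basis is regular for $P$, with $\|\nu-\widehat\nu\|=O^*(\varepsilon^{3/4})$. If $I=\emptyset$, then $B$ has one pair per state and the output is optimal.

Otherwise, with probability at least $1-\varepsilon$ we have $\|\widetilde P_z-P_z\|_1=O^*(\varepsilon)$ on $B$. Then $\xi=O^*(\varepsilon^{3/4})$. The occupancy in step 4 is thus positive on $B$, and its policy $\pi$ is within $O^*(\varepsilon^{3/4})$ of $\widehat\pi$. Under $\widehat P$, its binding costs equal $b_I+\varepsilon x-\xi$.

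Apply (2) with $P'=\widehat P$. Replacing $d^{\pi,P}$ by $\widehat d$ and $V_I^{\pi,\widehat P}$ by $\widehat V_I$ causes an error of $O^*(\varepsilon^{3/2})$. Hence
$$\frac{V_I^\pi(\rho)-b_I}{\varepsilon}=x-U+O^*(\varepsilon^{1/2}),\qquad U=\frac\gamma\varepsilon\sum_{z\in B}\widehat d(z)(\widetilde P_z-P_z)\widehat V_I. \tag{8}$$
The vector $U$ is a sum of $O^*(\varepsilon^{-2})$ independent centered vectors of norm $O^*(\varepsilon)$. Its covariance is within $O^*(\varepsilon^{3/4})$ of that of $\widehat\Gamma_t$.

Take a smooth $[0,1]$-valued function that equals one on $\widehat W$ and vanishes outside its $\varepsilon^{1/8}$-neighborhood. By mollification, its second and third derivatives can be made $O(\varepsilon^{-1/4})$ and $O(\varepsilon^{-3/8})$. We compare its expectations at $x-U$ and at $x+\widehat\Gamma_t$. Replacing the summands of $U$ one at a time by Gaussians (Lindeberg's method) costs $O^*(\varepsilon^{5/8})$. Changing the covariance costs $O^*(\varepsilon^{1/2})$.

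So, with probability at least $1-\delta+\tau-O^*(\varepsilon^{1/2})$, the left side of (8) is within $O^*(\varepsilon^{1/8})$ of $\widehat W$. Both $\widehat\nu$ and the points of $\widehat W$ have norm $O^*(1)$, so the margin $\tau$ places the left side of (8) in $W$.

Since $\pi$ is supported on $B$, (3) now bounds the reward gap by $\varepsilon$. The binding constraints are violated by at most $\beta\varepsilon$. The other constraints have slack at least $\tau-O^*(\varepsilon^{3/4})>0$. Including the pilot's failure probability, the total error probability is at most $\delta$.

**Part (a).** On a regular instance, step 1 finds the true basis with probability tending to one. This settles the case $I=\emptyset$.

Otherwise fix $C^\star<C_1<C_2<C$. Choose Gaussians $Y_l=x^l+\Gamma_{t^l}$ with $\sum_zt_z^l\le C_1$ and $\liminf_l\Pr(Y_l\in W)\ge1-\delta$. As $W$ is bounded, their covariances and means are bounded. A subsequence therefore converges in law to a Gaussian $Y$, and $\Pr(Y\in W)\ge1-\delta$ because $W$ is closed.

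Put $a^2=C_2/C_1$. Then $\Pr(Y\in\operatorname{int}W_a)>1-\delta$. This is clear if $Y$ is constant. If it is not, its support is an unbounded affine space meeting $W$, so it also meets the open set $(\operatorname{int}W_a)\setminus W$.

The same strict inequality holds for some $Y_l$. Rescaling gives a fixed pair $(x,t)$ with $\sum_zt_z\le C_2$ and $\Pr(x+\Gamma_t\in\operatorname{int}W)>1-\delta$. This inequality persists for some open set whose closure lies in $\operatorname{int}W$.

As $\widehat P\to P$ and $\tau\to0$, that open set is eventually contained in $\widehat W$, and $\widehat\Gamma_t$ converges in law to $\Gamma_t$. So $(x,t)$ is eligible in step 2 with probability tending to one. In that case $\varepsilon^2N\le C_2+o(1)\le C$.

**Part (b).** We may assume $C^\star>0$. Fix $a>1$, $\iota>0$ and a large $R$. We first let $\varepsilon\to0$.

*Nearby instances.* For $z\in B$, let the vector-valued function $\psi_z$ list an orthonormal basis of the mean-zero functions in $L^2(P_z)$. Let $\mathcal Q$ be the cube of vectors $h=(h_z)_{z\in B}$ with $\|h\|_\infty\le R$. Set
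$$P_z^h(s')=P_z(s')\big(1+\varepsilon h_z\cdot\psi_z(s')\big),\qquad z\in B,$$
and leave the other rows unchanged. For small $\varepsilon$, these instances are admissible and regular with the same basis. Define
$$M_z=\gamma d^\star(z)\,\mathbb E_{P_z}\big[V_I^{\pi^\star}\psi_z^\top\big],\qquad Mh=\sum_zM_zh_z.$$
By Parseval's identity, $M_zM_z^\top=\Sigma_z$.

Suppose $\pi$ is $(\varepsilon,\beta\varepsilon)$-accurate under $P^h$. By (3) for $P^h$, its excess costs divided by $\varepsilon$ lie in the window of $P^h$, and all its nonbasic variables are $O(\varepsilon)$. The basis equations then give $d^{\pi,P^h}=d^\star+O(\varepsilon)$. Every state has positive mass under $d^\star$, so $\pi=\pi^\star+O(\varepsilon)$. This is the step that uses stationarity. By (2),
$$V_I^{\pi,P^h}(\rho)-V_I^{\pi,P}(\rho)=\varepsilon Mh+O(\varepsilon^2).$$
The windows of $P^h$ converge to $W$, uniformly on $\mathcal Q$. So for small $\varepsilon$, accuracy under $P^h$ implies
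$$X(\pi)+Mh\in W_a,\qquad\text{where }X(\pi)=\big(V_I^{\pi,P}(\rho)-b_I\big)/\varepsilon. \tag{9}$$
The map $X$ does not depend on $h$.

*Bounded sample counts.* Halt the learner, with an arbitrary output, if it requests more than $C/\varepsilon^2$ samples. In all cases, then draw $\lceil\iota/\varepsilon^2\rceil$ extra samples at each $z\in B$. Let $t_z$ be $\varepsilon^2$ times the number of samples at $z$. Then $t_z\ge\iota$ on $B$, and $\sum_zt_z\le C':=C+(|B|+1)\iota$.

The likelihood ratio $\mathcal L_h$ of the transcript under $P^h$ against $P$ satisfies
$$\mathbb E_P\mathcal L_h^2\le(1+\varepsilon^2\|h\|_2^2)^{C'/\varepsilon^2}\le e^{C'\|h\|_2^2}.$$
By Cauchy–Schwarz, events of vanishing probability under $P$ also have vanishing probability under $P^h$, uniformly on $\mathcal Q$. This applies to the forced halt. Hence (9) holds with $P^h$-probability at least $1-\delta-o(1)$.

*The posterior.* Let $T_z$ be $\varepsilon$ times the sum of $\psi_z$ over the samples at $z$. A Taylor expansion gives, uniformly on $\mathcal Q$,
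$$\log\mathcal L_h=\sum_{z\in B}\Big(h_z\cdot T_z-\tfrac12t_z\|h_z\|_2^2\Big)+o_P(1).$$
Here Kolmogorov's maximal inequality shows that $\varepsilon^2\sum(\psi_z\psi_z^\top-\mathrm{Id})$ is $o_P(1)$ uniformly over sample counts up to $C'/\varepsilon^2$. This covers adaptive sampling.

Now draw $h$ uniformly from $\mathcal Q$, and put $\hat h_z=T_z/t_z$. Let $\mathcal G$ be the Gaussian law with independent blocks $\mathcal N(\hat h_z,t_z^{-1}\mathrm{Id})$. By the expansion, the total variation distance between the posterior and $\mathcal G$ conditioned on $\mathcal Q$ tends to zero in probability.

Under $P^h$, the vector $T_z-t_zh_z$ is a stopped martingale. For small $\varepsilon$, each of its coordinates has second moment at most $2C'$. So each coordinate of $\hat h-h$ has second moment at most $2C'/\iota^2$.

Consequently, with probability $1-O(R^{-1/2})$, we have $\|\hat h\|_\infty\le R-\sqrt R$. On this event $\mathcal G(\mathcal Q^c)=O(1/R)$. The constants in these two bounds do not depend on $R$.

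Under $\mathcal G$, the vector $Mh$ has the law of $M\hat h+\Gamma_t$. Bounding the posterior probability of (9) by (7) and averaging gives
$$1-\delta\le\Psi(a^2C')+O(R^{-1/2})+o(1).$$
Let $\varepsilon\to0$ and then $R\to\infty$ to get $C^\star\le a^2C'$. Finally let $a\downarrow1$ and $\iota\downarrow0$.

**Part (c).** Each payoff of the stopped process lies in $[0,1]$, so it has variance at most $1/4$. The expected number of transitions out of $z$ is $\gamma d^\star(z)$. The law of total variance therefore gives
$$\gamma\sum_zd^\star(z)\mathrm{Var}_{P_z}\big(V_{c_i}^{\pi^\star}\big)\le H^2/4.$$
With $t_z=Cd^\star(z)/H$, each coordinate of $\Gamma_t$ has variance at most $H^3/(4C)$. The set $W$ contains the cube $[-1/\|\nu\|_1,\beta]^I$, of side $w$. Centering there gives $\Psi(C)\ge1-2|I|\exp(-w^2C/(2H^3))$, which proves the bound.

If $|I|=1$, then $W$ is an interval of length $w$. Let $\sigma=\sum_z\sqrt{\Sigma_z}$. By Cauchy–Schwarz, the infimum of $\sum_z\Sigma_z/t_z$ subject to $\sum_zt_z\le C$ is $\sigma^2/C$. Hence $\Psi(C)=2\Phi(w\sqrt C/(2\sigma))-1$, read as $1$ if $\sigma=0$. This gives the formula for $C^\star$. ∎

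### A.6 Proof of Auxiliary Results

#### A.6.1 Proof of Lemma A.1

Let $\phi(x)=x+2\theta x^2$. On $[0,1]$ it is increasing, convex and 2-Lipschitz. Also $K_z\phi(f)=\phi(K_zf)+2\theta\,\mathrm{Var}_{K_z}f$. By (4),
$$\phi(K'_zf)\le\phi(K_zf)+2\theta(\mathrm{Var}_{K_z}f+3p_z)=K_z\phi(f)+6\theta p_z.$$
Under the hypothesis of (a), Jensen's inequality and $p_z\ge1/H$ give
$$\phi(f(s))\le\sum_a\pi(a\mid s)\big(K_{s,a}\phi(f)+8\theta p_{s,a}\big).$$
Iterate this along the true compressed chain. The chain stops almost surely, so the terms $p_{s,a}$ sum to one in expectation. Since $x\le\phi(x)\le x+2\theta$, we obtain $f\le v^\pi+10\theta$. For (b), apply (a) to $1-f$. ∎

#### A.6.2 Proof of Lemma A.2

**A fixed function.** Fix $z$ and a function $f$ with values in $[0,1]$. For $Y\sim K_z$,
$$\mathbb E\,e^{\pm\theta(f(Y)-K_zf)}\le e^{\theta^2\mathrm{Var}_{K_z}f}.$$
Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-2e^{-L}$, for all $t$ simultaneously,
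$$\Big|\sum_{l\le t}\big(f(Y_l)-K_zf\big)\Big|\le t\theta\,\mathrm{Var}_{K_z}f+L/\theta.$$
The number of excursions from $z$ is $n/\widehat p_z$, where $\widehat p_z=\widehat K_z(\mathcal T)>0$. Hence
$$|(\widehat K_z-K_z)f|\le\theta\big(\mathrm{Var}_{K_z}f+\widehat p_z\big). \tag{10}$$
For $f=\mathbf 1_{\mathcal T}$, this yields $\widehat p_z\le2p_z$. The same statements hold for $\widetilde K$.

**Empirical value functions.** All empirical Bellman operators are contractions, because every $\widehat p_z$ is positive. Let $f$ be the optimal value $\widehat v_\lambda$ in $\widehat K$, extended by $u_\lambda$ on $\mathcal T$.

For $s\in D$ and $x\in[0,1]$, let $f^{s,x}$ be the corresponding value when $s$ is made terminal with payoff $x$. This function is independent of the excursions started at $s$. It is 1-Lipschitz in $x$, and it equals $f$ when $x=f(s)$.

Apply (10), at the pairs of $s$, to $f^{s,x}$ for all $x$ in a grid of spacing $e=\theta/(3H)$. The grid has at most $61H/\alpha$ points. Changing a $[0,1]$-valued function by $e$ in the sup norm changes the left side of (10) by at most $2e$ and the variance by at most $e$. Since $3e\le\theta p_z$, the pair $(\widehat v_\lambda,\widehat K)$ satisfies (4).

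Conditionally on $\widehat K$, the policies $\pi_\lambda$ are fixed. The same argument shows that their $m+1$ value functions in $\widetilde K$ satisfy (4) with $K'=\widetilde K$. By Hoeffding's inequality, the root average of each of these functions is within $\theta$ of its mean, except with probability $2e^{-L}$.

**Sample count and failure probability.** The phase contains at most $n'=(2|Z|+1)n\le5k_jn$ stops, and each step stops independently with probability $1/H$. By a Chernoff bound, the phase takes more than $3Hn'$ steps with probability at most $e^{-n'/4}\le e^{-L}$.

In total we have used at most $100\,SA(m+1)|G|H/\alpha$ events, each failing with probability at most $2e^{-L}$. So all of them hold with probability at least $1-\delta_j$.

**The three estimates.** The softmax policy satisfies
$$\sum_a\pi_\lambda(a\mid s)\widehat q_\lambda(s,a)\ge\widehat v_\lambda(s)-\frac{\log A}\eta=\widehat v_\lambda(s)-\frac\theta H.$$
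Apply Lemma A.1(a) to $\pi_\lambda$, and Lemma A.1(b) to an optimal surviving policy for $u_\lambda$. Writing $v^{\pi_\lambda}$ for the true value under the payoff $u_\lambda$, we get on $D$
$$v_\lambda^j-10\theta\le\widehat v_\lambda\le v^{\pi_\lambda}+10\theta\le v^j_\lambda+10\theta.$$
Together with (4), this gives $|\widehat q_\lambda-q^j_\lambda|\le14\theta\le\alpha$.

All surviving policies behave alike until they reach $D$. So the display also gives $\lambda\cdot J(\pi_\lambda)\ge g^j(\lambda)-20\theta=g^j(\lambda)-\alpha$.

Both parts of Lemma A.1 apply to the values of $\pi_\lambda$ in $\widetilde K$. Adding the root error gives $\|\widetilde J(\lambda)-J(\pi_\lambda)\|_\infty\le11\theta\le\alpha$.

**Continuity.** Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $\|\pi_\lambda(\cdot\mid s)-\pi_{\lambda'}(\cdot\mid s)\|_1\le\eta\|\lambda-\lambda'\|_1$. Coupling the two policies over an expected $H$ steps gives
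$$\|J(\pi_\lambda)-J(\pi_{\lambda'})\|_\infty\le H\eta\|\lambda-\lambda'\|_1.$$
Within a cell, this is at most $\alpha$. ∎
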